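# The Price of Confidence: Sharp Violation Bounds for Web Link Selection with Multi-level Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In web link selection with multi-level feedback, a page displays $L$ out of $K$ links and seeks revenue while keeping its total click-through rate above a threshold $h$. Chen, Cai, Huang and Lui showed that their Con-UCB algorithm has regret and violation $O(L\sqrt{KT\ln T})$ with high probability. We determine how far the violation can be reduced under a regret budget $R$, for $L\ge2$, $h\le L/2$ and $T\to\infty$. If the links are independent and the budget is imposed in expectation, the minimax violation is
$$(1+o(1))\sqrt{2K\,\tfrac hL\left(1-\tfrac hL\right)T\ln(T/R)}.$$
If the budget must hold with high probability, the minimax violation is larger by a factor asymptotic to $\sqrt{\ln L}$ when $L$ and $K/L$ are large. For arbitrarily dependent links this factor has order $\sqrt L$. The upper bounds are attained by an algorithm that solves one linear program per round.

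## 1 Introduction

A link on a web page gives its operator two signals: whether visitors click it, and how much they spend afterwards. The most profitable links need not be the most clicked. An operator who has promised a minimum click-through rate (CTR) must therefore learn both signals while serving traffic.

Chen et al. [2018] modeled this task as a constrained multiple-play bandit problem. Lost revenue is measured by the *regret* and missing clicks by the *violation*. Their Con-UCB algorithm keeps both at $O(L\sqrt{KT\ln(KT/\delta)})$ with probability $1-\delta$. They present the move from an expected guarantee to a high-probability one as a main advance, and they give no lower bound.

This leaves two questions. How much violation is unavoidable? Does a high-probability regret guarantee cost anything extra?

The difficulty is that a profitable page may meet the threshold exactly, so the operator cannot abandon it without strong evidence. With multiple plays, overlapping pages share evidence. We show that the amount of sharing depends on the type of guarantee. Under an expected guarantee, all pages can in effect be tested together. Under a high-probability guarantee, an instance can force them to be tested in a prescribed order, and this produces a harmonic sum.

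Write $p=h/L$, $\Psi=\sqrt{2p(1-p)T\ln(T/R)}$ and $H_w=\sum_{k=1}^w1/k$. We make three contributions.

(i) For independent links and expected regret at most $R$, the minimax violation is $(1+o(1))\sqrt K\,\Psi$ (Theorem 1). At a fixed threshold per slot, it does not depend on $L$.

(ii) If the regret may exceed $R$ only with probability $R/T$, the violation is at least $(1-o(1))\sqrt{(K-L)H_L}\,\Psi$. This constant is sharp as $L$ and $K/L$ grow. For arbitrarily dependent links and $K\ge2L$, the optimal order is $\sqrt{KhT\ln T}$ (Theorem 2).

(iii) We give an algorithm, Priced-UCB, that achieves the upper bounds without assuming strict feasibility (Section 4).

## 2 Related work

Cai et al. [2017] introduced the link selection problem, with first-level rewards that are independent across links. Con-UCB builds on bandits with knapsacks [Badanidiyuru et al., 2013; Agrawal and Devanur, 2014]. Saxena et al. [2020] analyzed Thompson sampling for the single-play version. Under strict feasibility, violation can be exchanged for regret [Liu et al., 2021], and our initialization uses this idea. These works do not identify the minimax violation when the feasibility margin can vanish.

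In unconstrained semi-bandits, correlated blocks of arms give hard instances [Kveton et al., 2015], while independence permits joint confidence bounds [Combes et al., 2015; Degenne and Perchet, 2016]. We borrow both ideas. Analyses of joint confidence bounds lose logarithmic factors in the action size. In our constrained problem such a factor turns out to be necessary.

Exponentially growing penalties were used by Sinha and Vaze [2024], and later for stochastic constraints [Yu et al., 2026] and contextual bandits [Sarkar and Sinha, 2026]. Bernasconi et al. [2024] control violation through optimistic weighted averages. Priced-UCB combines a penalty and an average of these kinds.

The nearest lower bound is due to Aggarwal [2026, Proposition 3.3]. For a one-dimensional online convex problem whose constraint has Gaussian noise of variance $\sigma^2$, expected regret $R$ forces violation $\frac\sigma2\sqrt{T\ln(T/(4R))}$. That paper also matches the order in $T$ using gradient feedback. The necessity of a factor $\sqrt{\ln T}$ is therefore known. To our knowledge, the exact constant under bandit feedback, its dependence on $K$, $L$ and $h$, and the separation between the two guarantees are new.

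## 3 Model

We use the model of Chen et al. [2018], with $2\le L<K$ and $0<h\le L/2$. All three of their experimental settings lie in this range.

In round $t$, link $i$ has a first-level reward $a_i^t\in[0,1]$, a second-level reward $b_i^t\in[0,1]$ independent of $a_i^t$, and a compound reward $g_i^t=a_i^tb_i^t$. Their means are $a_i$, $b_i$ and $g_i$. The reward vectors are i.i.d. over time. The algorithm knows $T$, displays a set $\mathcal I_t$ of $L$ links, and observes the rewards of those links.

Let $\mathcal X=\{x\in[0,1]^K:\mathbf 1^\top x=L\}$ and
$$f(z)=\max\{x^\top g:\ x\in\mathcal X,\ x^\top a\ge h-z\},\qquad z\ge0.$$
We assume that the program defining $f(0)$ is feasible. Then $f$ is concave and nondecreasing. Define
$$\mathrm{Reg}=Tf(0)-\sum_{t=1}^T\sum_{i\in\mathcal I_t}g_i^t,\qquad \mathrm{Vio}=\Big[hT-\sum_{t=1}^T\sum_{i\in\mathcal I_t}a_i^t\Big]_+ .$$

For $1\le m<L$, let $\mathcal E_m$ contain the instances whose links can be split into $m$ groups with mutually independent first-level rewards inside each group. Let $\mathcal E_L$ contain all instances. Thus $\mathcal E_1$ is the independent case, and $\mathcal E_L$ allows arbitrary dependence.

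Fix a regret budget $R=R(T)$ with
$$R/\sqrt{T\ln T}\to\infty,\qquad \ln R/\ln T\to\alpha\in[1/2,1).$$
We compare two requirements:
$$\textbf{(E)}\quad \mathbb E\,\mathrm{Reg}\le R,\qquad\qquad \textbf{(P)}\quad \Pr(\mathrm{Reg}>R)\le R/T.$$
For large $T$, Con-UCB with $\delta=R/T$ satisfies (P).

Let $V^{\rm E}$ be the infimum of $\sup_{\mathcal E_1}\mathbb E\,\mathrm{Vio}$ over algorithms that satisfy (E) throughout $\mathcal E_1$. Define $V_m^{\rm P}$ in the same way from (P) and $\mathcal E_m$. Put
$$p=h/L,\qquad \sigma^2=p(1-p),\qquad \gamma=\ln(T/R),\qquad \Psi=\sqrt{2\sigma^2T\gamma}.$$

We also use an accuracy parameter $\zeta\in(0,1/2)$. In the lemmas and proofs, asymptotic notation refers to $T\to\infty$ with $K,L,h,\zeta$ and the function $R$ fixed. It is uniform over instances and algorithms.

## 4 Algorithm

Priced-UCB replaces the hard constraint in Con-UCB by a price $\mu_t$ on the estimated shortfall in clicks. It has one mode for each requirement.

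Let $\phi(a)=\max_{0\le y\le a}y(1-y)$. This function is nondecreasing, concave and 1-Lipschitz, and $\phi(p)=\sigma^2$.

> **Algorithm 1: Priced-UCB**
>
> 1. On a fixed schedule of $O(\ln T)$ rounds, display each link at least $\zeta^{-2}\ln T$ times. Let $\tilde a_i$ be its average first-level reward. Set $v_i=\phi(\tilde a_i)+\zeta$ and $S=\sum_iv_i$.
> 2. If $\frac1K\sum_i\tilde a_i>p+2\zeta$, display uniformly random $L$-sets for $\lfloor R/(2L)\rfloor$ rounds.
> 3. Discard all samples and renumber the remaining rounds $1,\dots,T'$. In round $t$, choose
> $$x_t\in\arg\max_{x\in\mathcal X}\ \big\{x^\top\hat g^t-\mu_t[h-s-x^\top u^t]_+\big\},\tag{1}$$
> and set $y_t=[h-s-x_t^\top u^t]_+$. Draw an $L$-set $\mathcal I_t$ with marginals $x_t$ by dependent rounding [Gandhi et al., 2006].

In step 3, let $N_i^t$ count the displays of link $i$ before round $t$, and let $\bar a_i^t,\bar g_i^t$ be the corresponding averages. Set
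$$\hat a_i^t=\min\Big\{1,\ \bar a_i^t+\sqrt{6v_i\ln T/N_i^t}\Big\},\qquad \hat g_i^t=\min\Big\{1,\ \bar g_i^t+\sqrt{6v_i\ln T/N_i^t}\Big\}.$$
The indices $\hat a_i^t,\hat g_i^t,u_i^t$ all equal 1 while $N_i^t=0$.

**Mode E.** Set
$$\theta=\sqrt{\frac{2\gamma}{ST}},\qquad s=\zeta S\theta,\qquad \eta=\frac{(\ln T)^{1/3}}T,\qquad c_i=\frac{(1+\zeta)\theta v_i}2.$$
Starting from $\mu_1=\theta R$, update
$$\mu_{t+1}=\mu_t(1+\theta y_t),\qquad u_i^{t+1}=\min\big\{\hat a_i^{t+1},\ u_i^t+\eta c_i+\eta\mathbf 1\{i\in\mathcal I_t\}(a_i^t-u_i^t)\big\}.\tag{2}$$
Each index drifts upward at a fixed rate, whether or not its link is displayed. The cost of optimism therefore does not depend on the order in which links are tested.

**Mode P, for the class $\mathcal E_m$.** Let $\ell_m$ be the unique positive solution of
$$\ell=2+\ln\Big(1+\frac{12L\ell}{(1-\alpha)m}\Big).$$
Set $\lambda=\sqrt{2mT\gamma/(S\ell_m)}$, $s=(1+\zeta)m\gamma/\lambda$, $\mu_t=T$, and
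$$u_i^t=\min\big\{\hat a_i^t,\ \bar a_i^t+\lambda v_i/(2N_i^t)\big\}.$$

In both modes, $0\le u_i^t\le\hat a_i^t\le1$, and (1) can be written as a linear program with one extra variable.

## 5 Theoretical Analysis

We first bound the regret and violation of Algorithm 1, then construct the hard instances, and finally combine the two.

### 5.1 Upper bounds

We begin with standard concentration tools.

**Lemma 1** ([Azuma, 1967; Ville, 1939]). *If a martingale $(X_t)$ has increments bounded by $c$ in absolute value, then $\Pr(\max_{t\le T}|X_t-X_0|\ge d)\le2e^{-d^2/(2Tc^2)}$. A nonnegative supermartingale starting at 1 ever reaches $d$ with probability at most $1/d$.*

**Lemma 2** (cf. [Hoeffding, 1963]). *If $X\in[0,1]$ has mean $a$, then $\mathbb Ee^{\rho(a-X)}\le e^{\phi(a)\rho^2/2}$ for all $\rho\ge0$.*

*Proof.* By convexity it suffices to treat Bernoulli $X$. The logarithm of the left side and its derivative vanish at $\rho=0$. Its second derivative is $y(1-y)$, where $y\le a$ is the exponentially tilted mean. ∎

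The next three lemmas concern step 3 alone. We regard $T'\in[T/2,T]$ and the $v_i$ as fixed numbers satisfying
$$\max\{\zeta,\phi(a_i)\}\le v_i\le1,\tag{3}$$
and all bounds are uniform in them. Let $\mathrm{Reg}'$ be the regret in step 3, and let
$$Y=hT'-\sum_{t\le T'}\sum_{i\in\mathcal I_t}a_i^t,\qquad r_i^t=\min\Big\{1,4\sqrt{\ln T/N_i^t}\Big\}.$$
We write $X\preceq V$ if $\mathbb E[X-V]_+=o(\sqrt{T\ln T})$.

**Lemma 3.** *In either mode there is an event $G$ of probability $1-O(T^{-2})$ on which*
$$0\le\hat a_i^t-a_i\le r_i^t,\qquad 0\le\hat g_i^t-g_i\le r_i^t\qquad\text{for all }i,t,\tag{4}$$
$$\sum_tx_t^\top r^t=O(\sqrt{T\ln T}),\qquad \sum_t\Big(x_t^\top\hat g^t-\sum_{i\in\mathcal I_t}g_i^t\Big)=O(\sqrt{T\ln T}).\tag{5}$$

*Proof.* The successive observations of one link are i.i.d., and $\phi(g_i)\le\phi(a_i)\le v_i$. By Lemma 2, an average of $N$ observations falls more than $\sqrt{6v_i\ln T/N}$ below its mean with probability at most $T^{-3}$. Applying Lemma 2 to $1-X$, it exceeds its mean by more than $\sqrt{1.5\ln T/N}$ with probability at most $T^{-3}$. A union bound gives (4).

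We always have $\sum_t\sum_{i\in\mathcal I_t}r_i^t=O(\sqrt{T\ln T})$. Now (5) follows from Lemma 1 applied to the differences $x_t^\top r^t-\sum_{i\in\mathcal I_t}r_i^t$ and $x_t^\top g-\sum_{i\in\mathcal I_t}g_i^t$. ∎

**Lemma 4.** *In mode E, on $\mathcal E_1$, we have $\mathbb E\,\mathrm{Reg}'\le o(R)$ and $Y\preceq(1+2\zeta)\sqrt{2ST\gamma}$.*

*Proof.* The proof is given in Appendix A. ∎

**Lemma 5.** *In mode P, on $\mathcal E_m$, we have $\mathrm{Reg}'\le O(\sqrt{T\ln T})$ with probability $1-o(R/T)$, and $Y\preceq(1+\zeta)\sqrt{2m\ell_mST\gamma}$.*

*Proof.* The proof is given in Appendix B. ∎

### 5.2 Lower bounds

In our hard instances, second-level rewards are constants. Each first-level reward is either a constant or the outcome of one of several independent coins. Several links may share a coin. Let $n_k(t)$ count the rounds up to $t$ in which coin $k$ is observed. The next lemma is a form of the change of measure of Lai and Robbins [1985].

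**Lemma 6.** *Suppose that two such instances $P,P'$ differ only in their coins. Coin $k$ has mean $q_k=p+o(1)$ under $P$ and mean $q_k+\epsilon_k$ under $P'$, where $\epsilon_k=O(\sqrt{\gamma/T})$. Let $\tau$ be a stopping time with $P'(\tau\le T)=O(R/T)$. Then, with $P$-probability $1-o(1)$, either $\tau>T$ or*
$$\sum_kn_k(\tau)\epsilon_k^2\ge(1-\zeta)\,2\sigma^2\gamma.\tag{6}$$

*Proof.* Let $\Lambda_t$ be the log-likelihood ratio of $P$ to $P'$ after $t$ rounds. Under $P$, it is the sum of
$$\sum_kn_k(t)\,\mathrm{kl}(q_k,q_k+\epsilon_k)=(1+o(1))\sum_k\frac{n_k(t)\epsilon_k^2}{2\sigma^2}$$
and a martingale with increments $O(\sqrt{\gamma/T})$. By Lemma 1, this martingale stays below $\zeta\gamma/4$ with probability $1-o(1)$. In that case, if $\tau\le T$ and (6) fails, then $\Lambda_\tau\le(1-\zeta/2)\gamma$ for large $T$. Finally,
$$P\big(\tau\le T,\ \Lambda_\tau\le(1-\zeta/2)\gamma\big)\le e^{(1-\zeta/2)\gamma}P'(\tau\le T)=o(1).\qquad∎$$

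The first construction has a single profitable link. Before dropping it, an algorithm must rule out every set of companions that could make up for its low CTR.

**Lemma 7.** *If an algorithm satisfies (E) on $\mathcal E_1$, then on some instance in $\mathcal E_1$ it has $\mathrm{Vio}\ge(1-4\zeta)\sqrt K\,\Psi$ with probability $1-o(1)$.*

*Proof.* Let $\Delta=\sqrt K\,\Psi/T$. In the base instance $P$, every link has its own coin. Link 1 has $a_1=p-\Delta$ and $b_1=1$. All other links have $a_i=p$ and $b_i=0$. A page has total CTR $h-\Delta$ if it contains link 1, and $h$ otherwise.

Let $Z(t)$ count the rounds up to $t$ without link 1. Let $\tau$ be the first time that $Z(t)\ge\zeta T$, or $\infty$ if there is none.

For each $W\subseteq\{2,\dots,K\}$ of size $L-1$, define $P_W$ by raising $a_1$ by $\Delta/K$ and raising each $a_i$, $i\in W$, by $\frac{(K-1)\Delta}{K(L-1)}$. The page $\{1\}\cup W$ becomes feasible. Hence, for large $T$, the expected regret under $P_W$ is at least $\frac p2\mathbb E_WZ(T)$. Requirement (E) and Markov's inequality give $P_W(\tau\le T)=O(R/T)$.

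Apply Lemma 6 to all of the finitely many sets $W$. With $P$-probability $1-o(1)$, either $\tau>T$ or (6) holds for every $W$. In the second case,
$$n_1(\tau)\le\tau,\qquad \sum_{i\ge2}n_i(\tau)=(L-1)\tau+Z(\tau)\le(L-1)(\tau+\zeta T+1).$$
Take $W$ to be the $L-1$ least displayed links among $2,\dots,K$. Then (6) gives
$$(1-\zeta)2\sigma^2\gamma\le(\tau+\zeta T+1)\,\Delta^2\Big(\frac1{K^2}+\frac{K-1}{K^2}\Big)=(\tau+\zeta T+1)\frac{2\sigma^2\gamma}T.$$
Thus $\tau\ge(1-2\zeta)T-1$.

In both cases, link 1 is displayed at least $(1-3\zeta)T-2$ times, and each display has mean shortfall $\Delta$. By Lemma 1, the realized and mean total shortfalls differ by $o(\Psi)$ with probability $1-o(1)$. ∎

The second construction grades the revenues so that the algorithm must test a sliding window of links. The $k$-th newest member of the window has been observed for at most about $k$ stages. We therefore perturb it in proportion to $1/k$.

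**Lemma 8.** *Let $w=\lfloor L/m\rfloor$. If an algorithm satisfies (P) on $\mathcal E_m$, then on some instance in $\mathcal E_m$, with probability $1-o(1)$,*
$$\mathrm{Vio}\ge\big(1-(K+3)\zeta\big)\sqrt{m(K-L)H_w}\;\Psi .$$

*Proof.* Put
$$M=\Big\lceil\frac{K-L}m\Big\rceil,\qquad \Delta=\frac{m\sqrt{MH_w}\,\Psi}T,\qquad q=p-\frac\Delta{wm},\qquad \beta=\frac\zeta{2L}.$$

*The base instance.* It consists of the following links.

- There are $L-wm$ filler links with $a_i^t=p$ and $b_i=1$.
- There are blocks $k=2-w,\dots,M$ of $m$ links each. The links of block $k$ share a coin of mean $q$ and have $b_i=1-\beta^{M+1-k}$.
- The remaining links form block $M+1$ and have $b_i=0$. One of them, the rescue link, has $a_i^t=q+\Delta$. The others have $a_i^t=0$.

The first two items use $L+(M-1)m<K$ links, so the rescue link exists. The largest total CTR of a page is exactly $h$. Every page without the rescue link has total CTR at most $h-\Delta$.

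*The alternatives.* For $1\le j\le M$, let $W_j$ be the page made of the fillers and blocks $j-w+1,\dots,j$. Define $P_j$ by raising the mean of the coin of block $j+1-k$ by
$$\frac{\Delta}{mkH_w},\qquad k=1,\dots,w.$$
Then $W_j$ has total CTR $h$ under $P_j$. All these instances lie in $\mathcal E_m$, because links sharing a coin can be placed in different groups.

Let $Z_j(t)$ count the rounds up to $t$ that display a link from a block numbered above $j$. Let $\tau_j$ be the first time that $Z_j(t)\ge\zeta T$. Then $\tau_1\le\dots\le\tau_M$. Set $\tau_j=0$ for $j\le0$.

Under $P_j$, every link in $W_j$ has $g_i\ge q(1-\beta^{M+1-j})$. Every link outside $W_j$ has $g_i\le q$, and every link in a block above $j$ has $g_i\le q(1-\beta^{M-j})$. Pairing the links of $W_j\setminus\mathcal I_t$ with those of $\mathcal I_t\setminus W_j$ gives
$$\sum_{t=1}^T\Big(f(0)-\sum_{i\in\mathcal I_t}g_i\Big)\ge q\beta^{M-j}\big(Z_j(T)-L\beta T\big).$$
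If $\tau_j\le T$, the right side is at least $q\beta^M\zeta T/2=\Omega(T)$. Since $R=o(T)$, requirement (P) and Lemma 1 imply
$$P_j(\tau_j\le T)\le R/T+e^{-\Omega(T)}=O(R/T).\tag{7}$$

*Counting observations.* Apply Lemma 6 for every $j$. With probability $1-o(1)$ in the base instance, either $\tau_M>T$ or (6) holds for all pairs $(P_j,\tau_j)$. Consider the second case.

For $1\le k\le w$, we have
$$n_{j+1-k}(\tau_j)\le\tau_j-\tau_{j-k}+\zeta T+1.$$
This is immediate if $j\le k$. Otherwise every observation of block $j+1-k$ is counted by $Z_{j-k}$, and $Z_{j-k}(\tau_{j-k})\le\zeta T+1$. Substituting into (6) yields
$$\sum_{k=1}^w\frac{\tau_j-\tau_{j-k}+\zeta T+1}{k^2}\ge(1-\zeta)\frac{H_wT}M.$$
Sum over $j=1,\dots,M$, using $\sum_j(\tau_j-\tau_{j-k})\le k\tau_M$ and $\sum_{k\le w}k^{-2}\le H_w$. This gives
$$\tau_M+M(\zeta T+1)\ge(1-\zeta)T.$$

In both cases, the rescue link is therefore absent in at least $(1-(M+2)\zeta)T-M-1$ rounds. Each such round has mean shortfall at least $\Delta$, and no round has a mean surplus. Since $M\le K$ and $mM\ge K-L$, Lemma 1 completes the proof as in Lemma 7. ∎

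By Markov's inequality, the bound $O(R/T)$ in (7) also follows from $\mathbb E\max\{\mathrm{Reg},0\}\le R$. Lemma 8 thus applies under that requirement too.

### 5.3 The minimax violation

**Theorem 1.** *For $2\le L<K$ and $0<h\le L/2$,*
$$V^{\rm E}=(1+o(1))\sqrt{2K\,\frac hL\Big(1-\frac hL\Big)\,T\ln\frac TR}.$$

**Theorem 2.** *Under the same conditions, for $1\le m\le L$,*
$$(1-o(1))\sqrt{m(K-L)H_{\lfloor L/m\rfloor}}\;\Psi\ \le\ V_m^{\rm P}\ \le\ (1+o(1))\sqrt{mK\ell_m}\;\Psi .$$

*Proof of Theorems 1 and 2.* The lower bounds follow from Lemmas 7 and 8 by letting $T\to\infty$ and then $\zeta\to0$.

For the upper bounds, run Algorithm 1. With probability $1-O(T^{-2})$, step 1 gives $|\tilde a_i-a_i|\le\zeta$ for all $i$, and then (3) holds. The complementary event has probability $o(R/T)$ and contributes $o(1)$ to the expectations, so we may condition on success.

Steps 1 and 2 incur regret at most $R/2+O(\ln T)$. By Lemmas 4 and 5, mode E therefore satisfies (E) and mode P satisfies (P) for large $T$.

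Let $V=O(\sqrt{T\ln T})$ denote the bound on $Y$ in the relevant lemma. If step 2 is skipped, then $\mathrm{Vio}\preceq V$, and concavity of $\phi$ gives
$$S\le K\big(\phi(p+2\zeta)+\zeta\big)\le K(\sigma^2+3\zeta).$$
If step 2 is executed, the average CTR of the pool exceeds $p+\zeta$. By Lemma 1, step 2 then earns a click surplus of at least $\zeta R/4$, except with probability $e^{-\Omega(R)}$. For large $T$ this surplus exceeds $V+O(\ln T)$, so $\mathrm{Vio}\preceq0$.

Letting $T\to\infty$ and then $\zeta\to0$ proves both upper bounds. ∎

The definition of $\ell_m$ gives $\ell_m\le C_\alpha H_{\lfloor L/m\rfloor}$, with $C_\alpha$ depending only on $\alpha$. For $K\ge2L$, Theorem 2 is thus tight up to a factor depending only on $\alpha$. Taking $m=L$ shows that the factor $L\sqrt K$ in the violation bound of Con-UCB can be lowered to order $\sqrt{Kh}$ in expectation. No algorithm satisfying (P) does better, either in expectation or with high probability.

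For independent links,
$$\sqrt{(1-L/K)H_L}\ \le\ \liminf_{T\to\infty}\frac{V_1^{\rm P}}{V^{\rm E}}\ \le\ \limsup_{T\to\infty}\frac{V_1^{\rm P}}{V^{\rm E}}\ \le\ \sqrt{\ell_1}.$$
The left side exceeds 1 whenever $K>3L$. Both ends are asymptotic to $\sqrt{\ln L}$ as $L$ and $K/L$ tend to infinity.

## 6 Conclusion

We found the exact leading term of the minimax violation for independent links under an expected regret budget. We also showed that a high-probability budget costs an additional factor of about $\sqrt{\ln L}$, which rises to order $\sqrt L$ for dependent links.

These results are asymptotic in $T$. The sliding-window construction needs a horizon exponential in $K/m$, and the error terms in mode E vanish slowly, so we make no claim about practical horizons. Sharp finite-horizon bounds, the range $h>L/2$, and requirement (E) for dependent links are not settled here.

## A Proof of Lemma 4

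Let $\xi_i^t=a_i-a_i^t$ and $\chi_i^t=\mathbf 1\{i\in\mathcal I_t\}$. In either mode, $h\le s+y_t+x_t^\top u^t$, so
$$Y\le sT+\sum_ty_t+\sum_iU_i+\sum_t\Big(x_t^\top u^t-\sum_{i\in\mathcal I_t}u_i^t\Big),\qquad U_i=\sum_t\chi_i^t(u_i^t-a_i^t).\tag{8}$$
The last sum in the bound is a martingale with bounded increments, so its mean absolute value is $O(\sqrt T)$. All terms are $O(T)$, so it suffices to bound them on $G$. We take $T$ large enough that $\eta,c_i\le1$.

**Step 1: the indices are rarely too low.** Define $D_i^1=0$ and
$$D_i^{t+1}=\big[(1-\eta\chi_i^t)D_i^t+\eta\chi_i^t\xi_i^t-\eta c_i\big]_+ .$$
Induction using (2) and (4) shows that $a_i-u_i^t\le D_i^t$ on $G$.

Condition on the past and on $\mathcal I_t$. Drop the indices, and write $D'$ for $D_i^{t+1}$. Suppose that the link is displayed, and put $z=[(1-\eta)D-\eta c]_+$. Then
$$z\le(1-\eta)|D-\eta c|,\qquad D'^2\le z^2+2\eta z\xi+\eta^2.$$
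Lemma 2 with $\rho=2z/v$, together with $(1-\eta)^2(1+2\eta)\le1$, gives
$$\ln\mathbb E\,e^{D'^2/(\eta v)}\le\frac{(1+2\eta)z^2}{\eta v}+\frac\eta v\le\frac{(D-\eta c)^2}{\eta v}+\frac\eta v\le\frac{D^2}{\eta v}-(1+\zeta)\theta D+\frac{2\eta}\zeta .$$
The final bound also holds if the link is not displayed, since then $D'^2\le(D-\eta c)^2$.

Set $C=2K/\zeta$ and
$$\Phi_t=\sum_i\frac{(D_i^t)^2}{\eta v_i}+(1+\zeta)\theta\sum_{t'<t}\sum_iD_i^{t'} .$$
By independence across links, $e^{\Phi_t-C\eta(t-1)}$ is a supermartingale starting at 1.

Define
$$e_t=\Big[\sum_iD_i^t-s/2\Big]_+,\qquad Q=\sum_te_t.$$
Since $(1+\zeta)\theta Q\le\Phi_{T'+1}$, we have $\mathbb Ee^{(1+\zeta)\theta Q}\le e^{C\eta T}$. If $Q>0$, then Cauchy–Schwarz shows that, for some $t$,
$$\Phi_t\ge\frac{s^2}{4\eta S}=\frac{\zeta^2\gamma}{2\eta T}.$$
Lemma 1 therefore gives $\Pr(Q>0)\le\exp(C\eta T-\zeta^2\gamma/(2\eta T))$. By Hölder's inequality,
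$$\mathbb E[e^{\theta Q}-1]\le\mathbb E\big[e^{\theta Q}\mathbf 1\{Q>0\}\big]\le\exp\Big(C\eta T-\frac{\zeta^3\gamma}{2(1+\zeta)\eta T}\Big)=o(1),\tag{9}$$
because $\eta T=(\ln T)^{1/3}$ and $\gamma=\Theta(\ln T)$. Jensen's inequality also gives $\mathbb E\Phi_{T'+1}\le C\eta T$, and hence
$$\mathbb ED_i^{T'+1}\le\eta\sqrt{CT}.\tag{10}$$

**Step 2: the price.** Let $x^\circ$ attain $f(s/2)$. On $G$, we have $[h-s-x^{\circ\top}u^t]_+\le e_t$. Comparing $x_t$ with $x^\circ$ in (1) gives
$$x_t^\top\hat g^t-\mu_ty_t\ge f(s/2)-\mu_te_t.\tag{11}$$
Put $\nu_t=[x_t^\top\hat g^t-f(s/2)]_+\le L$ and $\Pi_t=\prod_{t'<t}(1+\theta e_{t'})$. By (2) and (11), $\mu_{t+1}\le\mu_t(1+\theta e_t)+\theta\nu_t$. Induction gives
$$\mu_t\le\theta\,\Pi_t\Big(R+\sum_{t'<t}\nu_{t'}\Big).\tag{12}$$
Since $\theta e_t\Pi_t=\Pi_{t+1}-\Pi_t$ and $\Pi_{T'+1}\le e^{\theta Q}$, it follows that
$$\sum_t\mu_te_t\le\Big(R+\sum_t\nu_t\Big)(e^{\theta Q}-1).\tag{13}$$
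Moreover, $\mu_{T'+1}=\theta R\prod_t(1+\theta y_t)$ and $\ln(1+\theta y_t)\ge\theta y_t/(1+\theta L)$. Thus (12) also gives, on $G$,
$$\sum_ty_t\le(1+\theta L)\Big(Q+\frac{\ln(1+LT/R)}\theta\Big).\tag{14}$$

**Step 3: the violation.** By (9), $\mathbb EQ=o(1/\theta)$. Therefore (14) implies $\sum_ty_t\preceq\gamma/\theta$.

Fix a link $i$, and let $k=\lceil1/\eta\rceil$. On $G$, its first $k$ displays contribute at most $O(\sqrt{k\ln T})$ to $U_i$, plus a martingale of mean absolute value $O(\sqrt T)$.

If the link has further displays, let $t_1$ be the round after the $k$-th one. By (2), $\chi_i^t(u_i^t-a_i^t)\le c_i+(u_i^t-u_i^{t+1})/\eta$. On $G$, the later displays therefore contribute at most
$$c_iT+\frac{u_i^{t_1}-u_i^{T'+1}}\eta\le c_iT+\frac{r_i^{t_1}+D_i^{T'+1}}\eta\le c_iT+4\sqrt{k\ln T}+\frac{D_i^{T'+1}}\eta .$$
Since $k=o(T)$, (10) gives $U_i\preceq c_iT$. Substituting into (8),
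$$Y\preceq sT+\frac\gamma\theta+\frac{(1+\zeta)\theta ST}2=\Big(1+\frac{3\zeta}2\Big)\sqrt{2ST\gamma}.$$

**Step 4: the regret.** Let $B=f(s/2)-f(0)\ge0$ be the revenue per round gained by lowering the threshold by $s/2$. We show that this gain pays, in expectation, for the rare runs with $Q>0$.

Concavity and monotonicity give $f(z)\le f(s/2)+2Bz/s$ for all $z\ge0$. Apply this with $z=[h-x_t^\top a]_+$, for which $x_t^\top g\le f(z)$. On $G$, we have $z\le s+y_t+x_t^\top r^t$, so
$$\nu_t\le x_t^\top r^t+\frac{2B}s\big(s+y_t+x_t^\top r^t\big).$$

Let $G'=G\cap\{\theta Q\le2\ln T\}$. By (9) and Markov's inequality, $\Pr(G')=1-O(T^{-2})$. Since $s=\Theta(\sqrt{\ln T/T})$, (5) and (14) show that on $G'$,
$$\sum_t\nu_t=O(\sqrt{T\ln T}+BT).$$
By (11), $f(0)-x_t^\top\hat g^t\le-B+\mu_te_t$. Combining this with (5) and (13), we obtain on $G'$
$$\mathrm{Reg}'\le-BT'+O(R+BT)\,(e^{\theta Q}-1)+O(\sqrt{T\ln T}).$$
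Outside $G'$, we have $\mathrm{Reg}'\le LT$. Taking expectations and using (9) and $T'\ge T/2$,
$$\mathbb E\,\mathrm{Reg}'\le-\big(\tfrac12-o(1)\big)BT+o(R)\le o(R).\qquad∎$$

## B Proof of Lemma 5

Keep the notation $\xi_i^t$, $\chi_i^t$ and $U_i$ from Appendix A. Define
$$D_i=\max_{t:\,N_i^t\ge1}\big[a_i-\bar a_i^t-\lambda v_i/(2N_i^t)\big]_+,$$
with $D_i=0$ if the link is never displayed. On $G$, we have $u_i^t\ge a_i-D_i$ for all $t$.

**Step 1: a joint tail bound.** Let $J$ be a set of links with mutually independent first-level rewards, and fix $z_i\ge0$ for $i\in J$. Put $\rho_i=2z_i/v_i$, and consider the process
$$\exp\Big(\rho_i\sum_{t'<t}\chi_i^{t'}\xi_i^{t'}-\frac{v_i\rho_i^2N_i^t}2\Big),$$
frozen once it reaches $e^{\lambda z_i}$. It does reach this level if $D_i\ge z_i$. Indeed, for $z_i>0$ the sum in the exponent is then at least $N_i^tz_i+\lambda v_i/2$ at some time.

By Lemma 2 and independence, the product of the frozen processes over $J$ is a supermartingale. Hence
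$$\Pr(D_i\ge z_i\text{ for all }i\in J)\le\exp\Big(-\lambda\sum_{i\in J}z_i\Big).\tag{15}$$
In particular, $\mathbb ED_i\le1/\lambda$.

Suppose that $\lambda\sum_{i\in J}D_i>(1+\zeta)\gamma$. Then there are integers $0\le k_i\le\lambda D_i$ whose sum is $\lceil(1+\zeta)\gamma\rceil-K$. There are $O(\gamma^K)$ nonnegative integer vectors with this sum, so (15) gives
$$\Pr\Big(\sum_{i\in J}D_i>s/m\Big)=O\big(\gamma^Ke^{-(1+\zeta)\gamma}\big)=o(R/T).\tag{16}$$

**Step 2: the regret.** Let $x^*$ attain $f(0)$. If $m<L$, apply (16) to the $m$ groups. If $m=L$, apply it to every singleton and use $\mathbf 1^\top x^*=L$. In both cases, $\sum_ix_i^*D_i\le s$ with probability $1-o(R/T)$.

When this event and $G$ both hold, $x^*$ incurs no penalty in (1). Thus $x_t^\top\hat g^t\ge x^{*\top}\hat g^t\ge f(0)$ for all $t$, and (5) gives the regret bound.

**Step 3: the violation.** On $G$, comparing $x_t$ with $x^*$ in (1) gives $y_t\le\sum_iD_i+L/T$. Since $T/\lambda=o(\sqrt T)$, we have $\sum_ty_t\preceq0$.

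The first display of link $i$ contributes at most 1 to $U_i$. A display with $N_i^t=N\ge1$ contributes at most
$$\min\Big\{\sqrt{\frac{6v_i\ln T}N},\ \frac{\lambda v_i}{2N}\Big\}+(\bar a_i^t-a_i)+\xi_i^t.$$
Summed over displays, each of the last two terms has mean absolute value $O(\sqrt T)$. The two expressions in the minimum are equal at $N=\lambda^2v_i/(24\ln T)$. Comparison with an integral bounds the sum of the minima by
$$\frac{\lambda v_i}2\Big(2+\ln\Big(1+\frac{24N_i^{T'+1}\ln T}{\lambda^2v_i}\Big)\Big).$$
Apply Jensen's inequality with weights $v_i/S$, and use $\sum_iN_i^{T'+1}\le LT$ and $\gamma/\ln T\to1-\alpha$. This gives
$$\sum_iU_i\preceq\frac{\lambda S}2\Big(2+\ln\Big(1+\frac{24LT\ln T}{\lambda^2S}\Big)\Big)=\frac{\lambda S}2\big(\ell_m+o(1)\big).$$
By (8),
$$Y\preceq sT+\frac{\lambda S\ell_m}2=\Big(1+\frac\zeta2\Big)\sqrt{2m\ell_mST\gamma}.\qquad∎$$
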